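\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\begin{center}
\Large\bf Limits of asymptotic bias reduction via symmetric
penalized likelihoods in the Neyman--Scott model
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small

{\bf Abstract.}
A sharp limit on bias reduction by penalized likelihood is obtained.
There are $d$ groups of $n$ observations from a one-parameter exponential
family that is lattice or has an integrable power of its characteristic
function. The group parameters are drawn from a smooth distribution in a
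compact interval, and one non-random penalty must serve for all their
central quantiles. Among penalties invariant under permutations of the
groups, the least worst-case bias of the plug-in estimators has exact order
$n^{-3}$ for the normal family and $n^{-2}$ for every other family, provided
$d$ exceeds a fixed power of $n$. The lower bound requires neither smoothness
nor convexity of the penalty, and holds on a small closed curve of
distributions. The upper bound is attained by a penalty built from entropy.
On the same curve, a penalty that is not permutation invariant is consistent
as $d\to\infty$ with $n$ large and fixed.

\smallskip

{\it Key Words.}
Bias reduction, entropy, incidental parameter, integrability condition,
lower bound, plug-in estimator

\smallskip

2020 {\it Mathematics Subject Classification Numbers.}
Primary 62F12; Secondary 62B11, 62C12

\normalsize

\section{Introduction}

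Consider a model with parameter $\xi=(\xi^1,\ldots,\xi^d)\in\Xi$ and
log-likelihood $l(\xi;x)$, where upper indices label components. A real
function $f(\xi)$ to be estimated is called an {\it estimand}. A {\it penalty}
is a function $\tilde l(\xi)$ that does not depend on the sample, and the
{\it plug-in estimator} is $f(\hat\xi)$, where $\hat\xi$ maximizes
$l+\tilde l$. This paper studies how far the bias can be reduced when one
penalty must serve for many estimands.

Firth \cite{Fir93} showed that, in an exponential family, the Jeffreys
penalty removes the $O(n^{-1})$ bias in estimating the canonical parameter.
Hirose and Mano \cite{HM} extended this to generic estimands. For fixed $d$
and a smooth penalty $\tilde l=O(1)$, under regularity conditions, the bias
of $f(\hat\xi)$ is $o(n^{-1})$ if
\begin{equation}\label{pde}
 \langle{\rm grad}f,{\rm grad}\tilde l\rangle+\tfrac12\Delta^{(-1)}f=0,
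\end{equation}
where the metric is the Fisher metric and $\Delta^{(-1)}$ is the Laplacian
of the $(-1)$-connection. They indicated that the scheme can be continued to
any order in $n$, and that it applies to the Neyman--Scott model \cite{NS48},
in which $d$ grows with the sample. They also stressed that several estimands
lead to an overdetermined system. The known integrability conditions for such
systems \cite{KF09,HM,SMK} concern the first-order bias, smooth penalties or
priors, and fixed $d$.

Many estimands arise at once in small-area estimation. One list of estimates
is published for $d$ areas, and its histogram should resemble that of the
true values \cite{Lou84}. The estimands are then the quantiles of
$\xi^1,\ldots,\xi^d$. Since the labels of the areas carry no information, it
is natural to use a {\it symmetric} penalty, that is, one invariant under
permutations of the components.

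Explicit corrections are available for this problem. With $n$ observations
in each area, Jochmans and Weidner \cite{JW} computed the $O(n^{-1})$ bias of
the empirical quantiles and gave corrections valid when $d/n^4\to0$. For
normal observations, Liang \cite{Lia} constructed transformations of the data
that recover the distribution of the parameters to any order in $n^{-1}$.
On the side of penalties, Celentano \cite{Cel} used optimal transport to
characterize the adaptive procedures that a convex symmetric penalty can
implement exactly in the normal model. This is the earlier work closest to
our lower bound, and both rest on cyclic monotonicity \cite{Roc66}. To our
knowledge, the order of bias attainable by symmetric penalties has not been
determined.

We ask two questions. 1) What is the smallest order of bias that one
symmetric penalty can attain for all the central quantiles? 2) Does the
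limitation come from the data or from the form of the penalty?

We answer them for the exponential families of Section~\ref{s:prel}, with
parameters drawn independently from a smooth distribution in a compact
interval. When $d$ exceeds a fixed power of $n$, the worst-case order is
$n^{-3}$ if the skewness tensor vanishes, which is the normal case, and
$n^{-2}$ otherwise. Thus one penalty can remove the first-order bias for
infinitely many estimands, but the scheme cannot be continued indefinitely.
The lower bound allows the penalty to depend on $n$ and $d$, to have any
size, and to be discontinuous. It is caused by the symmetry: on the
distributions that give the bound, a non-symmetric penalty is consistent
for large fixed $n$.

Section~\ref{s:geom} expands the quantile function of the data and finds the
order at which integrability fails. Section~\ref{s:main} states the lower
bound and two constructions of penalties. Examples are given in
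Section~\ref{s:exam}, followed by a discussion in Section~\ref{s:disc}.
The proofs are in the Appendix.

\section{Geometry of the bias of quantiles}\label{s:geom}

\subsection{Preliminaries}\label{s:prel}

Let $x_{ij}$, $1\le i\le d$, $1\le j\le n$, be independent, where $x_{ij}$
has density $\exp\{\xi^ix-\psi(\xi^i)\}$ with respect to a non-degenerate
measure on $\mathbb R$. The parameter space is $\Xi=J^d$, where
$J=[\theta_-,\theta_+]$ lies in the interior of the natural parameter space.
With the group means $\bar x_i$,
\[
 l(\xi;x)=n\sum_{i=1}^d\{\xi^i\bar x_i-\psi(\xi^i)\}.
\]
The first three derivatives of $\psi$ are the mean $\eta$, the Fisher metric
$g$, and the skewness tensor $S$. Let $\phi_\theta$ be the characteristic
function of one observation. Throughout, one of the following is assumed.
\begin{itemize}
\item[A1:] $\sup_{\theta\in J}\int|\phi_\theta(u)|^{n_0}du<\infty$ for some
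$n_0$, as for the normal and gamma families. We put $\lambda=0$.
\item[A2:] The observations are integers with span one, as for the binomial
and Poisson families. We put $\lambda=1$.
\end{itemize}
We have $S\equiv0$ only for the normal family with known variance, which we
normalize to $\psi(\theta)=\theta^2/2$. Put
\[
 t=\frac1n,\qquad
 m=\begin{cases}3&\text{if }S\equiv0,\\2&\text{otherwise.}\end{cases}
\]

A penalty is any upper semicontinuous function
$\tilde l:\Xi\to[-\infty,\infty)$ that is not identically $-\infty$. It may
depend on $n$ and $d$. All results hold for every measurable choice of the
maximizer $\hat\xi\in\Xi$.

For $0<s<1$, let $f_s(\xi)$ be the $\lceil sd\rceil$-th smallest component
of $\xi$. The step function $s\mapsto f_s(\xi)$ is denoted by $\xi^\uparrow$.
Fix an interval $I=[s_1,s_2]$ with $0<s_1<s_2<1$. Our estimands are $f_s$,
$s\in I$. As in Kiefer and Wolfowitz \cite{KW56}, the $\xi^i$ are drawn
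independently from an unknown distribution. Its quantile function is denoted
by $q$, and $\E_q$ is the expectation over $\xi$ and $x$.

\begin{definition}
A set $\Q$ of quantile functions is {\it regular} if their values lie in a
compact subset of $(\theta_-,\theta_+)$, and there is an open interval
$U\supset I$ on which they are $C^\infty$, with $1/q'$ and each derivative of
$q$ bounded uniformly over $\Q$.
\end{definition}

The worst-case bias and risk are
\[
 \mathsf B(\tilde l,\Q)=\sup_{q\in\Q}\sup_{s\in I}
 \bigl|\E_q[f_s(\hat\xi)-f_s(\xi)]\bigr|,\qquad
 \mathsf R(\tilde l,\Q)=\sup_{q\in\Q}\E_q\sup_{s\in I}
 |f_s(\hat\xi)-f_s(\xi)|,
\]
so that $\mathsf B\le\mathsf R$. From now on, a prime denotes $d/ds$, and
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ refer to Lebesgue measure on
$(0,1)$. The positive constants $c$ and $C$, and the meaning of ``large $n$'',
may depend on the family, $J$, $I$, and $\Q$. They do not depend on $n$, $d$,
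or the penalty.

Let $G$ and $Y$ be the distribution and quantile functions of $\bar x_1$
under $\E_q$, and put $\hat Y=(\bar x_1,\ldots,\bar x_d)^\uparrow$. The $L^1$
distance between quantile functions equals that between distribution
functions, and the fourth moment of $\bar x_1$ is bounded. Hence, for every
$q$ with values in $J$,
\begin{equation}\label{emp1}
 \E_q\|\hat Y-Y\|_1\le d^{-1/2}\int\sqrt{G(1-G)}\,dx\le Cd^{-1/2}.
\end{equation}
On a regular set, $|q(u)-q(s)|\le C|u-s|$ for $s\in I$ and $0<u<1$. The
Dvoretzky--Kiefer--Wolfowitz inequality therefore gives
\begin{equation}\label{emp2}
 \E_q\sup_{s\in I}|f_s(\xi)-q(s)|\le Cd^{-1/2}.
\end{equation}

\subsection{Expansion of the quantile function}

Put $p=1/q'$, so that $p=\rho(q)$ for the density $\rho$ of $\xi^1$. In the
formulas below, $g$ and $S$ are evaluated at $q(s)$. The term $v_1$ in the
following lemma is the leading bias found in \cite{JW}. The proof is in
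Appendix~\ref{a:exp}.

\begin{lemma}\label{l:exp}
Let $\Q$ be regular and $[a,b]\subset U$. There are smooth functions $v_j[q]$
of $q$ and finitely many of its derivatives such that
$y[q]=\sum_{j=0}^mt^jv_j[q]$ satisfies
\begin{equation}\label{exp}
 \Bigl|\int_a^b(Y-y[q])w\,ds\Bigr|\le Ct^{m+1}\|w\|_{C^2}
\end{equation}
for large $n$, all $q\in\Q$, and all $w\in C^2[a,b]$ with $w(a)=w(b)=0$. Here,
\begin{equation}\label{v}
 v_0=\eta(q),\qquad v_1=-\frac{p'}2,\qquad
 v_2=-\left[\frac pg\left\{\frac{pp''}8-\frac{(Sp/g)'+\lambda}{24}
 \right\}\right]'.
\end{equation}
For the normal family, $3v_3=Dv_2\,v_1$, where $Dv\,h$ denotes the derivative
of $v[q]$ in the direction $h$.
\end{lemma}

\subsection{The integrability condition}\label{s:int}

For a symmetric penalty, $\hat\xi^\uparrow$ is a subgradient of a convex
function of $\hat Y$; see \eqref{subgr}. This suggests that $q$ can be
recovered from $Y$ only to the extent that the differential form
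$\langle Y,dq\rangle$ on the space of quantile functions is closed. For smooth
$k$ and $h$ with compact support in $(s_1,s_2)$, the exterior derivative of
its $j$-th term is
\[
 \Omega_j(k,h)=\langle Dv_j\,k,h\rangle-\langle Dv_j\,h,k\rangle.
\]
Introduce
\[
 H(q)=\int_I\log q'\,ds,\qquad \mathcal I(q)=\int_I(p')^2ds.
\]
Taken over $(0,1)$, these integrals would be the entropy and the Fisher
information for location of $\rho$. The next two results are proved in
Appendix~\ref{a:int}.

\begin{proposition}\label{p:curl}
Let $\{q\}$ be regular, and put $W=p^4(k''h'-k'h'')$.
\begin{itemize}
\item[$(i)$] $v_0$ and $v_1$ are the gradients of $\int_I\psi(q)ds$ and $H/2$.
\item[$(ii)$] There is a smooth function $\beta$, not depending on $k$ or $h$,
such that
\[
 \Omega_2(k,h)=-\frac1{12}\int\frac S{g^2p}W\,ds+\int\beta\,(kh'-k'h)\,ds.
\]
\item[$(iii)$] For the normal family, $v_2$ is the gradient of
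$\mathcal I/16$, and
\[
 \Omega_3(k,h)=\frac1{24}\int(pp'')'\,W\,ds.
\]
\end{itemize}
\end{proposition}

\begin{corollary}\label{c:loop}
Let $\{q_*\}$ be regular. There is a smooth closed curve
$\Q_0=\{q_\tau:0\le\tau\le2\pi\}$, which is a regular set, such that
\begin{equation}\label{loop}
 \oint\langle v_j,dq\rangle=0\quad(j<m),\qquad
 \oint\langle v_m,dq\rangle<0.
\end{equation}
Its members agree with $q_*$ outside a compact interval
$I_0\subset(s_1,s_2)$, and can be taken arbitrarily close to $q_*$ in
$C^\infty(I)$. For large $n$, distinct members give distinct laws of
$\bar x_1$.
\end{corollary}

\begin{remark}
For the normal family, the two potentials are known. The heat flow is the
Wasserstein gradient flow of entropy \cite{JKO98}, and the Fisher information
is the second-order correction to its proximal step \cite{HH}. The form
$\Omega_3$ is proportional to the commutator of the Hessians of $H$ and
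$\mathcal I$. Non-commuting Hessians also explain why the flow map of the
Fokker--Planck equation need not be a gradient \cite{LS22}.
\end{remark}

\section{Integrability and the attainable order of bias}\label{s:main}

\subsection{The lower bound for symmetric penalties}

The following theorem is our main result. It shows that irregular penalties
cannot avoid the obstruction of Section~\ref{s:int}. The proof is in
Appendix~\ref{a:low}.

\begin{theorem}\label{t:low}
Assume A1 or A2, and let $\Q_0$ be a curve from Corollary~\ref{c:loop}. For
large $n$, all $d$, and every symmetric penalty on $J^d$,
\[
 \mathsf B(\tilde l,\Q_0)\ge cn^{-m}-Cd^{-1/4},\qquad
 \mathsf R(\tilde l,\Q_0)\ge cn^{-m}-Cd^{-1/2}.
\]
\end{theorem}

The penalty may be designed with knowledge of $\Q_0$. Since $\E_q$ averages
over $\xi$, the first bound also holds for the bias at fixed parameters,
$\sup_{\xi\in\Xi}\sup_{s\in I}|\E_\xi f_s(\hat\xi)-f_s(\xi)|$.

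The second bound gives $\sqrt d\,\mathsf R\to\infty$ when $n$ is large and
$d/n^{2m}\to\infty$. For a non-normal family, no symmetric penalty therefore
has risk $O(d^{-1/2})$ beyond $d\asymp n^4$. This is the same threshold at
which the first-order corrections of \cite{JW} cease to be justified.

\subsection{Attainment by an entropy penalty}

The closed terms of the expansion can be integrated. Our penalty restricts
$\xi^\uparrow$ to discretizations of smooth functions. Apart from cutoffs
outside $I$, it equals
\[
 -\frac d2H\quad\text{if }m=2,\qquad
 -\frac d2H-\frac d{16n}\mathcal I\quad\text{if }m=3.
\]
The exact definition \eqref{pen} and the proof are in Appendix~\ref{a:up}.

\begin{theorem}\label{t:up}
Assume A1 or A2, and let $\Q$ be regular. For large $n$ and all $d$, there is
a symmetric penalty such that, for every $0<\gamma<1/2$,
\[
 \mathsf R(\tilde l,\Q)\le C_\gamma(n^{-m}+d^{-\gamma}).
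\]
\end{theorem}

Taking $\gamma=m/(2m+\varepsilon)$ and using Theorem~\ref{t:low}, we obtain
the exact orders.

\begin{corollary}
Assume A1 or A2, let $\Q$ be a regular set containing a curve $\Q_0$, and let
$\varepsilon>0$. For large $n$, the infima over symmetric penalties satisfy
\[
 \inf\mathsf R(\tilde l,\Q)\asymp n^{-m}\ \text{ if }d\ge n^{2m+\varepsilon},
 \qquad
 \inf\mathsf B(\tilde l,\Q)\asymp n^{-m}\ \text{ if }d\ge n^{4m+\varepsilon}.
\]
\end{corollary}

\subsection{Penalties without symmetry}

The model, the estimands, and the law of $\xi$ are all symmetric.
Nevertheless, the symmetry of the penalty cannot be dropped from
Theorem~\ref{t:low}. The proof of the following theorem is in
Appendix~\ref{a:non}.

\begin{theorem}\label{t:non}
Fix $n$. Let $\Q$ be an $L^1$-closed set of quantile functions with values in
$J$, on which the law of $\bar x_1$ determines $q$. There are penalties such
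that
\[
 \lim_{d\to\infty}\sup_{q\in\Q}\E_q\|\hat\xi^\uparrow-\xi^\uparrow\|_1=0.
\]
If $\Q$ is also regular, then $\mathsf R(\tilde l,\Q)\to0$. In particular,
this holds for $\Q_0$ when $n$ is large.
\end{theorem}

The groups are divided into blocks, and different blocks report different
posterior quantiles. Their average is the posterior mean, which is a gradient.
This last fact is also the basis of Gribonval's \cite{Gri11} representation
of a posterior mean as a penalized estimator. The resulting criterion
approximates a minorant of the expected mixture log-likelihood of
\cite{KW56}.

\section{Examples of estimands}\label{s:exam}

\subsection{Additive estimands}

Let $f(\xi)=d^{-1}\sum_i\varphi(\xi^i)$ and $u=\dot\varphi/g$, where a dot
denotes $d/d\theta$. Equation \eqref{pde} becomes
\[
 \sum_{i=1}^d\Bigl\{u(\xi^i)\frac{\partial\tilde l}{\partial\xi^i}
 +\frac12\dot u(\xi^i)\Bigr\}=0.
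\]
For finite $d$, no penalty solves this for all $\varphi$, even at one point,
because we can choose $u(\xi^i)=0$ and $\dot u(\xi^i)=1$. In contrast, moving
$q$ in the direction $u(q)$ changes $\int\log q'\,ds$ at the rate
$\int\dot u(q)\,ds$. Thus $-d/2$ times the entropy solves the continuum
version of all these equations.

Theorem~\ref{t:up} gives a corresponding statement for finite $d$. It bounds
the errors of the trimmed estimands $\int_I\varphi(f_s(\xi))ds$
simultaneously for all $\varphi$ with Lipschitz constant one.

\subsection{Event frequencies}

For Bernoulli observations with event frequency
$\pi=e^\theta/(1+e^\theta)$, we have $S=\pi(1-\pi)(1-2\pi)$ and $m=2$. The
logistic function and its inverse are Lipschitz on the relevant intervals.
Hence the bounds on $\mathsf R$ also hold for the quantiles of the event
frequencies.

This model provides a check of \eqref{v}. If $\pi$ is uniform on $(0,1)$,
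then $n\bar x_1$ is uniform on $\{0,\ldots,n\}$. So $G(x)=(x+t/2)/(1+t)$
midway between lattice points, and the inverse of this function is
$s+t(s-1/2)$. Substituting $p=g=s(1-s)$ into \eqref{v} indeed gives
$v_1=s-1/2$ and $v_2=0$.

\subsection{Normal means}

For normal observations, $m=3$. The function $pp''$ is the second derivative
of $\log\rho$ at $q(s)$. Therefore $\Omega_3$ vanishes when the random effects
are normal, and the obstruction cannot be seen in the usual linear
mixed-effects model. By Corollary~\ref{c:loop}, it appears after arbitrarily
small changes in the central part of their distribution.

The $K$-th transformation of Liang \cite{Lia} has accuracy $O(n^{-K-1})$.
For the central quantiles, with $d$ large enough, a symmetric penalty attains
this order for $K\le2$. On $\Q_0$, none attains it for $K\ge3$.

\section{Discussion}\label{s:disc}

The first question concerned the attainable order. In the setting of
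Section~\ref{s:prel}, it is the order of the first term of
$\langle Y,dq\rangle$ that is not closed. The first-order term is always
closed. The second-order term is obstructed by the skewness tensor of the
model. When that tensor vanishes, the third-order term is obstructed by the
non-normality of the parameters.

The second question concerned the cause of the limitation.
Theorem~\ref{t:non} shows that it is the symmetry of the penalty. That
theorem uses the independence of the parameters from their labels, and makes
no claim for the least favorable ordering of a fixed $\xi$. Both of our
penalties are intended to establish attainability, and we have not studied
their computation.

The lower bound concerns one non-random penalty used for an interval of
quantiles. It does not restrict a penalty designed for a single estimand, as
in \cite{HM}, or a penalty depending on the data, as in \cite{KL24}. The
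attainable order for groups with multidimensional parameters remains open.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:exp}}\label{a:exp}

Choose $[a_0,b_0]\subset U$ containing $[a,b]$ in its interior. Choose
$\omega\in C_c^\infty(U)$ with $0\le\omega\le1$ and $\omega=1$ near
$[a_0,b_0]$. All estimates below are uniform over $\Q$. For
$x\in\eta(q([a_0,b_0]))$, split
\[
 G(x)=\int_0^1\mathbb P_{q(s)}(\bar x_1\le x)\,ds
\]
with the weights $1-\omega$ and $\omega$. By Chernoff's bound, the first part
is $\int_0^{a_0}(1-\omega)ds+O(e^{-cn})$. The second is the distribution
function of a measure $\nu$ with Fourier transform
\[
 \hat\nu(u)=\int\phi_{q(s)}(tu)^n\,\omega(s)\,ds.
\]

Fix a small $\delta>0$. We have $\sup|\phi_\theta(z)|<1$ over $\theta\in J$
and $\delta\le|z|\le\pi$ under A2, by compactness. Under A1, the same holds
over $|z|\ge\delta$. Indeed, the densities of the sum of $n_0$ observations
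form a compact subset of $L^1$, so the Riemann--Lebesgue lemma is uniform in
$\theta$. Thus $|u|\ge\delta n$ contributes $O(e^{-cn})$ to the inversion
integral, which runs over $\mathbb R$ under A1 and over $|u|\le\pi n$
under A2.

The function $\psi$ is analytic near $J$. For $|u|\le\delta n$, write
$\phi_q(tu)^n=e^\Lambda$, where
\[
 \Lambda=n\{\psi(q+itu)-\psi(q)\},\qquad
 \Lambda'=iu\,q'\int_0^1g(q+iztu)\,dz.
\]
The factor multiplying $iu$ is bounded away from zero and has bounded
derivatives in $s$. Since $|e^\Lambda|\le1$, repeated integration by parts
gives $|\hat\nu(u)|\le C_N(1+|u|)^{-N}$ for every $N$. Hence we may discard
$|u|>n^{1/4}$. For $|u|\le n^{1/4}$,
\[
 e^\Lambda=e^{iu\eta}\Bigl[1+t\frac{(iu)^2g}2
 +t^2\Bigl\{\frac{(iu)^3S}6+\frac{(iu)^4g^2}8\Bigr\}+\cdots\Bigr].
\]
The remainder after the term $t^N$ is $O(t^{N+1}(1+|u|)^{2N+2})$, whose
integral over this range is $O(t^{N/2})$. Each retained term, integrated
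against $\omega$, is rapidly decreasing in $u$.

Let $\varrho$ be the density of the image of $\omega\,ds$ under
$\eta\circ q$. Regard $g$ and $S$ as functions of the mean $x$, and put
$\partial=d/dx$. Fourier inversion gives the expansion
\[
 \varrho+\frac t2\partial^2(g\varrho)
 +t^2\Bigl\{\frac18\partial^4(g^2\varrho)-\frac16\partial^3(S\varrho)\Bigr\}
 +\cdots,
\]
to all orders and uniformly in $x$. It represents the density of $\nu$ under
A1, and $n\nu(\{x\})$ for $x\in t\mathbb Z$ under A2. Outside a fixed bounded
interval, $\nu$ has mass $O(e^{-cn})$. We integrate the expansion, or sum it
by the midpoint Euler--Maclaurin formula. This gives
$G=\sum_{j=0}^mt^jG_j+O(t^{m+1})$ on $\eta(q([a_0,b_0]))$, where under A2 the
argument is restricted to $t(\mathbb Z+1/2)$. Here, $G_0$ is the inverse of
$\eta\circ q$, and
\[
 G_1=\frac12\partial(g\varrho),\qquad
 G_2=\frac18\partial^3(g^2\varrho)-\frac16\partial^2(S\varrho)
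 -\frac\lambda{24}\partial\varrho.
\]

Define $\sum t^jv_j$ as the formal inverse of $\sum t^jG_j$. Comparing
coefficients gives
\[
 \varrho v_1=-G_1,\qquad \varrho v_2=\partial\{G_1^2/(2\varrho)\}-G_2.
\]
At $x=\eta(q(s))$, we have $\varrho=p/g$, $\partial=\varrho\,d/ds$, and
$g'=S/p$. Therefore $G_1=\varrho p'/2$, $\partial(g^2\varrho)=pp'+Sp/g$, and
\[
 G_2=\varrho\left[\varrho\left\{\frac{(pp')'}8
 -\frac{(Sp/g)'+\lambda}{24}\right\}\right]',
\]
which yields \eqref{v}.

For the normal family, $\sum t^jG_j$ formally satisfies
$\partial_tG=\partial^2G/2$. Its inverse then satisfies
$\partial_ty=-(1/y')'/2=v_1[y]$. The Taylor coefficients of this formal flow
obey $(j+1)v_{j+1}=Dv_j\,v_1$.

It remains to prove \eqref{exp}. Write $y=y[q]$, so that $y'\ge c$ for large
$n$. Let $y^\circ=y$ under A1, and let $y^\circ$ be $y$ rounded to the nearest
point of $t\mathbb Z$ under A2. In the latter case, $G(x)=G(x+t/2)$ for
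$x\in t\mathbb Z$. In both cases, the expansion of $G$ therefore gives
\[
 y^\circ(s-Ct^{m+1})\le Y(s)\le y^\circ(s+Ct^{m+1}),\qquad a\le s\le b.
\]
Since $y^\circ$ is monotone and bounded,
$\int_a^b|Y-y^\circ|ds\le Ct^{m+1}$. This finishes the proof under A1.

Under A2, $m=2$ and $y^\circ-y=t\sigma(ny)$, where $\sigma$ is bounded and
periodic with mean zero. Integrate by parts twice, using periodic primitives
of $\sigma$. The first boundary term vanishes because $w(a)=w(b)=0$. We obtain
$|\int_a^b\sigma(ny)w\,ds|\le Ct^2\|w\|_{C^2}$, and \eqref{exp} follows.
\qed

\subsection{Section~\ref{s:int}: The integrability condition}\label{a:int}

\begin{proof}[Proof of Proposition~\ref{p:curl}]
Put $\tilde k=p^2k'$ and $\tilde h=p^2h'$. Then $Dp\,k=-\tilde k$ and
$W=\tilde k'\tilde h-\tilde k\tilde h'$. The claim for $v_0$ is immediate,
and $DH\,h=\int ph'=-\int p'h$ proves (i).

For (ii), formula \eqref{v} can be written as
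\[
 \langle v_2,h\rangle=\int\Bigl\{\frac{p^2p''}{8g}-\frac{Spp'}{24g^2}
 +Z(q,p)\Bigr\}h'\,ds
\]
with a smooth function $Z$. Hence, for smooth functions $\beta_1$ and $\beta$,
\[
 \langle Dv_2\,k,h\rangle=\int\Bigl\{-\frac{\tilde k''\tilde h}{8g}
 +\frac{S\tilde k'\tilde h}{24g^2p}+\beta_1k'h'+\beta kh'\Bigr\}ds.
\]
Subtract the same expression with $k$ and $h$ exchanged. The first term gives
\[
 -\int\frac{W'}{8g}\,ds=-\int\frac{SW}{8g^2p}\,ds,
\]
the second gives $\int SW/(24g^2p)\,ds$, and the third cancels. This
proves (ii).

For (iii), $v_2=-(p^2p'')'/8$ and
$D\mathcal I\,h=-2\int p'\tilde h'=16\langle v_2,h\rangle$. With the symmetric
operator $Lk=(p^2k')'=\tilde k'$, we have
\[
 Dv_1\,k=\tfrac12Lk,\qquad Dv_2\,h=\tfrac18L^2h+\tfrac14(pp''\tilde h)'.
\]
Differentiating $3v_3=Dv_2\,v_1$ and using the symmetry of $Dv_2$ gives
\[
 3\langle Dv_3\,k,h\rangle=\langle D^2v_2(v_1,k),h\rangle
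 +\tfrac1{16}\langle Lk,L^2h\rangle
 +\tfrac18\int\tilde k'(pp''\tilde h)'ds.
\]
The first term is the derivative of the symmetric form
$\langle Dv_2\,k,h\rangle$ in the direction $v_1$, so it is symmetric in $k$
and $h$. The second term is also symmetric. The third leaves
$\frac18\int(pp'')'W\,ds$ after the subtraction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:loop}]
If $m=2$, the analytic function $S$ is not identically zero on $q_*(I)$. If
$m=3$, we may assume $(pp'')'\ne0$ at some $s_0\in(s_1,s_2)$. Otherwise, add
to $q_*$ a small multiple of a function in $C_c^\infty(s_1,s_2)$ that equals
$(s-s_0)^4$ near $s_0$. This suffices because the coefficient of $q''''$ in
$(pp'')'$ is $-p^3$.

In both cases, the coefficient of $W$ in $\Omega_m$ has a strict sign on some
subinterval. Take a non-zero smooth $\varphi$ supported there, and put
$k=\varphi\cos Ns$ and $h=\varphi\sin Ns$. Then
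\[
 W=-N^3p^4\varphi^2+O(N^2),\qquad kh'-k'h=N\varphi^2.
\]
Fix $N$ so large that $\Omega_m(k,h)\ne0$, and let
$q_\tau=q_*+\varepsilon(k\cos\tau+h\sin\tau)$. For small $\varepsilon$, this
curve is regular. Green's theorem gives
\[
 \oint\langle v_m,dq\rangle=\pi\varepsilon^2\Omega_m(k,h)+O(\varepsilon^3).
\]
Reversing the curve if necessary, we make the integral negative. The
integrals for $j<m$ vanish because those $v_j$ are gradients.

For the last claim, let $F_j(q)=\int_0^1\eta(q)^jds$. If $j\le n$, then
$F_j(q)=\E_q[x_{11}\cdots x_{1j}]$. By sufficiency, this is determined by the
law of $\bar x_1$. Suppose $w$ in the span of $k$ and $h$ satisfies
$DF_j\,w=0$ at $q_*$ for all $j\ge1$. Then $gw$ is orthogonal to all
polynomials in $\eta(q_*)$, so $w=0$ by the Weierstrass theorem. Thus two of
the $F_j$ are local coordinates on the plane containing the curve. The claim
follows for small $\varepsilon$ and for $n$ at least as large as their indices.
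\end{proof}

\subsection{Proof of Theorem~\ref{t:low}}\label{a:low}

Let $M=(nd)^{-1}\max_\Xi(l+\tilde l)$. It is finite and Lipschitz in the group
means, hence integrable. The function
$\Psi(\xi)=d^{-1}\sum_i\psi(\xi^i)-(nd)^{-1}\tilde l(\xi)$ is symmetric. By the
rearrangement inequality,
\[
 M=\max_{\xi\in\Xi}\{\langle\xi^\uparrow,\hat Y\rangle-\Psi(\xi)\},
\]
and $\hat\xi$ attains this maximum. For any second sample, with corresponding
quantities $M_+$ and $\hat Y_+$, it follows that
\begin{equation}\label{subgr}
 M_+-M\ge\langle\hat\xi^\uparrow,\hat Y_+-\hat Y\rangle.
\end{equation}

For an integer $K\ge1$, write $q_j$ for the point of the curve at
$\tau=2\pi j/K$, $0\le j\le K$. The subscript $j$ also marks a sample drawn
under $q_j$. For any coupling of samples $j$ and $j+1$, put
$X_j=\hat Y_{j+1}-\hat Y_j$ and $e_j=\hat\xi_j^\uparrow-q_j$. Since $q_K=q_0$,
taking expectations in \eqref{subgr} and summing over $0\le j<K$ gives
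\[
 0\ge\sum_j\E\langle q_j,X_j\rangle+\sum_j\E\langle e_j,X_j\rangle.
\]
Summation by parts turns the first sum into
$-\sum_j\langle\E\hat Y_{j+1},q_{j+1}-q_j\rangle$. The increments
$q_{j+1}-q_j$ are supported in $I_0$ and have $C^2$ norm at most $C/K$. By
\eqref{emp1} and Lemma~\ref{l:exp}, the first sum is therefore
\[
 -\oint\langle y[q],dq\rangle+O(t^{m+1}+d^{-1/2}+K^{-1}).
\]
Now \eqref{loop} yields
\begin{equation}\label{key}
 ct^m\le\sum_j|\E\langle e_j,X_j\rangle|+C(t^{m+1}+d^{-1/2}+K^{-1}).
\end{equation}

We next choose the coupling. The laws of $\xi^1$ along the curve agree outside
$J_0=q_*(I_0)$. On $J_0$, they have positive densities $\rho_j$ with
$|\rho_{j+1}/\rho_j-1|\le C/K$. Given sample $j$, independently redraw each
group having $\xi^i\in J_0$ with probability
$(1-\rho_{j+1}/\rho_j)_+(\xi^i)$. A redrawn group receives a parameter from the
density proportional to $(\rho_{j+1}-\rho_j)_+$ and new observations. The
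result has the law of sample $j+1$. Sorting contracts the $\ell^1$ distance, so
\begin{equation}\label{inc}
 \E[\|X_j\|_1\mid\text{sample }j]\le\frac CK(1+\|\hat Y_j\|_1).
\end{equation}
We claim also that
\begin{equation}\label{tail}
 \E\int_{(0,1)\setminus I}|X_j|\,ds\le\frac CK(e^{-cn}+e^{-cd}).
\end{equation}

To see this, take a closed interval $V=[V_-,V_+]$ inside the interior of
$\eta(q_*(I))$, with $\eta(J_0)\subset(V_-,V_+)$. Let $A$ be the event that,
among the groups with $\xi^i\notin J_0$, at least $s_1d$ have means below $V$
and at least $(1-s_2)d$ have means above $V$. For large $n$, the probabilities
of these two types of group exceed $s_1$ and $1-s_2$ by a fixed amount.
Hoeffding's inequality then gives $\mathbb P(A^c)\le Ce^{-cd}$, even
conditionally on the old and new values of any one group. Hence $A^c$
contributes at most $CK^{-1}e^{-cd}$ to \eqref{tail}.

On $A$, in both samples, the order statistics with $s<s_1$ are those of
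$\min(\bar x_i,V_-)$, and the ones with $s>s_2$ are those of
$\max(\bar x_i,V_+)$. So the integral in \eqref{tail} is at most $d^{-1}$ times
the sum, over the redrawn groups, of the distances from their old and new
means to $V$. Both parameters of such a group lie in $J_0$. Given these
parameters, the distances have expectation $O(e^{-cn})$ by Chernoff's bound.
This proves \eqref{tail}.

Since $|e_j|\le\theta_+-\theta_-$, \eqref{tail} allows us to restrict the inner
products in \eqref{key} to $I$. We bound them in two ways. First, use
\eqref{inc} and $\|\hat Y_j\|_1\le C+\|\hat Y_j-Y_j\|_1$, followed by
\eqref{emp1} and \eqref{emp2}:
\[
 \Bigl|\E\int_Ie_jX_j\,ds\Bigr|
 \le\frac CK\E\Bigl[\sup_I|e_j|\,(1+\|\hat Y_j\|_1)\Bigr]
 \le\frac CK(\mathsf R+d^{-1/2}).
\]
Letting $K\to\infty$ in \eqref{key} gives the bound on $\mathsf R$. Second, the
same estimates give
\begin{align*}
 \Bigl|\E\int_Ie_jX_j\,ds\Bigr|
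 &\le\sup_I|\E e_j|\,\|\E X_j\|_1+C\,\E\|X_j-\E X_j\|_1\\
 &\le\frac CK(\mathsf B+d^{-1/2})+Cd^{-1/2}.
\end{align*}
Taking $K=\lceil d^{1/4}\rceil$ gives the bound on $\mathsf B$.
\qed

\subsection{Proof of Theorem~\ref{t:up}}\label{a:up}

Choose $a<a_1<s_1$ and $s_2<b_1<b$ with $[a,b]\subset U$. Let
$\chi\in C^\infty[a,b]$ increase from zero to one on $[a,a_1]$, equal one on
$[a_1,b_1]$, and decrease to zero on $[b_1,b]$. We require
$\chi(s)\ge c\min(s-a,b-s)$, and extend $\chi$ by zero. Let
$\zeta\in C_c^\infty(a_1,b_1)$ equal one near $I$. For smooth $r:[a,b]\to J$
with $r'>0$, put
\begin{align*}
 \mathcal E(r)&=\frac12\int\zeta\log r'\,ds
 +\frac{(m-2)t}{16}\int\zeta\{(1/r')'\}^2ds,\\
 \Phi(r)&=\int\chi\psi(r)\,ds+t\mathcal E(r).
\end{align*}
The gradient $\nabla\mathcal E(r)$ is supported where $\chi=1$. By
Proposition~\ref{p:curl},
$t\nabla\mathcal E(r)=\sum_{j=1}^{m-1}t^jv_j[r]$ near $I$.

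For $q\in\Q$, we construct $r_q=q+\sum_{j=1}^mt^jw_j$ such that
\begin{equation}\label{target}
 \eta(r_q)+t\nabla\mathcal E(r_q)=y[q]+O(t^{m+1})\quad\text{on }[a,b].
\end{equation}
The coefficient of $t^j$ on the left is $g(q)w_j$ plus an expression in
$q,w_1,\ldots,w_{j-1}$ and their derivatives. Thus the $w_j$ are determined
recursively, with each derivative bounded uniformly over $\Q$. By induction,
$w_j=0$ near $I$ for $j<m$. Hence
\begin{equation}\label{close}
 \sup_I|r_q-q|\le Ct^m.
\end{equation}

Let $\mathcal S$ be the set of smooth $r:[a,b]\to J$ with $r'\ge c_0$ and
$\|r\|_{C^j}\le L_j$ for every $j$. Choose the constants so that
$r_q\in\mathcal S$ for all $q\in\Q$ and large $n$. The set $\mathcal S$ is
convex and compact in $C^\infty[a,b]$.

For $r\in\mathcal S$, define $\bar r=\chi r+(1-\chi)\theta_-$ on $[0,s_1]$, and
$\bar r=\chi r+(1-\chi)\theta_+$ on $[s_1,1]$. This function is non-decreasing,
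takes values in $J$, and is uniformly Lipschitz. Hence
$\xi_r=(\bar r(1/d),\ldots,\bar r(1))$ satisfies
$\sup|\xi_r^\uparrow-\bar r|\le C/d$. Define
\begin{equation}\label{pen}
 \tilde l(\xi)=n\sum_i\psi(\xi^i)
 -nd\min\{\Phi(r):r\in\mathcal S,\ \xi_r^\uparrow=\xi^\uparrow\},
\end{equation}
with $\min\emptyset=\infty$. This penalty is symmetric, and it is upper
semicontinuous by compactness.

By rearrangement, $\hat\xi^\uparrow=\xi_{\hat r}^\uparrow$ for a maximizer
$\hat r$ of $\langle\hat Y,\xi_r^\uparrow\rangle-\Phi(r)$ over $\mathcal S$.
Put $h=\hat r-r_q$, $z=\|h\|_{C^2}$, and $\Delta=\|\hat Y-Y\|_1$. Comparison
with $r_q$ gives
\[
 \Phi(\hat r)-\Phi(r_q)\le\langle\hat Y,\chi h\rangle+C(1+\Delta)/d.
\]
Taylor's formula along the segment from $r_q$ to $\hat r$ gives
\[
 \Phi(\hat r)-\Phi(r_q)\ge
 \langle\eta(r_q)+t\nabla\mathcal E(r_q),\chi h\rangle
 +c\int\chi h^2ds-Ctz^2.
\]
Combine these with \eqref{target} and Lemma~\ref{l:exp} for $w=\chi h$. We get
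\begin{equation}\label{basic}
 \int\chi h^2ds\le C\{tz^2+(t^{m+1}+\Delta)z+(1+\Delta)/d\}.
\end{equation}

Suppose $h\ne0$, and put $z_0=\sup|h|\le z$. We have $|h|\ge z_0/2$ on an
interval of length at least $cz_0/z$. The integral of $\chi$ over that interval
is at least $c(z_0/z)^2$. Therefore $\int\chi h^2ds\ge cz_0^4/z^2$.

The Landau--Kolmogorov inequality on $[a,b]$ states that
$z\le C_jz_0^{1-2/j}\|h\|_{C^j}^{2/j}$ for $j>2$. Since
$\|h\|_{C^j}\le2L_j$, taking $j$ large shows that
$\int\chi h^2ds\ge c_\delta z^{2+\delta}$ for every $\delta>0$. Comparing with
the largest term in \eqref{basic}, we obtain
\[
 z\le C_\delta\Bigl[t^{1/\delta}+(t^{m+1}+\Delta)^{1/(1+\delta)}
 +\{(1+\Delta)/d\}^{1/(2+\delta)}\Bigr].
\]
Choose $\delta\le1/3$ with $1/(2+2\delta)\ge\gamma$. By \eqref{emp1} and
Jensen's inequality, the right side has expectation at most
$C_\gamma(t^m+d^{-\gamma})$. Finally,
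$|\hat\xi^\uparrow-r_q|\le z+C/d$ on $I$. The theorem follows from
\eqref{close} and \eqref{emp2}.
\qed

\subsection{Proof of Theorem~\ref{t:non}}\label{a:non}

Write $\nu_q$ for the law of $\bar x_1$ and $Y_q$ for its quantile function. Put
\[
 \Lambda_q(x)=t\log\int_0^1\exp[n\{q(s)x-\psi(q(s))\}]\,ds.
\]
Then $e^{n\Lambda_q}$ is the density of $\nu_q$ with respect to a fixed measure.
The function $\Lambda_q$ is convex, and its derivative is the posterior mean
of $\xi^1$.

Let $T_q(s,u)$ be the posterior $u$-quantile of $\xi^1$ given
$\bar x_1=Y_q(s)$. By the monotone likelihood ratio property, $T_q$ is
non-decreasing in both arguments. Under the uniform law on the unit square, it
has quantile function $q$. Moreover, $P_q(s)=\int_0^1T_q(s,u)du$ is the
derivative of $\Lambda_q$ at $Y_q(s)$. For $q,r\in\Q$, define
\[
 \kappa_r=\langle P_r,Y_r\rangle-\int_0^1\Lambda_r(Y_r)\,ds,\qquad
 A(q,r)=\langle P_r,Y_q\rangle-\kappa_r.
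\]
Convexity gives
\begin{equation}\label{KL}
 A(q,r)\le\int_0^1\Lambda_r(Y_q)\,ds=A(q,q)-t\,{\rm KL}(\nu_q\|\nu_r),
\end{equation}
where KL is the Kullback--Leibler divergence. Since $P_q$ and $P_r$ are bounded
and $A(r,r)\ge A(r,q)$, we also have
\begin{equation}\label{cont}
 A(q,r)\ge A(q,q)-C\|Y_q-Y_r\|_1.
\end{equation}

The set $\Q$ is compact in $L^1$ by Helly's theorem. The maps $q\mapsto Y_q$ and
$q\mapsto\nu_q$ are continuous in $L^1$ and in total variation, respectively.
Put $N=\lfloor\sqrt d\rfloor$. Choose a finite set $\Q_N\subset\Q$ such that
every $Y_q$ is within $1/N$ in $L^1$ of some $Y_r$ with $r\in\Q_N$.

Divide the first $N^2$ groups into $N$ blocks of size $N$, and the unit square
into $N^2$ equal cells. For $r\in\Q_N$, let the $i$-th entry of block $j$ of
$\xi_r$ be the average of $T_r$ over cell $(i,j)$. Set the remaining entries,
at most $2N$ in number, equal to $\theta_-$. By monotonicity, the step function
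of these averages is within $C/N$ of $T_r$ in $L^1$, and hence within
$CN^{-1/2}$ in $L^2$. In particular, $\|\xi_r^\uparrow-r\|_1\le C/N$.

Write $\xi\sim\xi_r$ if $\xi$ is obtained from $\xi_r$ by permutations within
the blocks. Define
\[
 \tilde l(\xi)=n\sum_i\psi(\xi^i)
 -nN^2\min\{\kappa_r:r\in\Q_N,\ \xi\sim\xi_r\}.
\]
Maximizing $l+\tilde l$ selects some $\hat r\in\Q_N$ and matches the entries of
each block to its sorted means. Let $\hat Y_j$ be the empirical quantile
function of the means in block $j$. Divide the criterion for $r$ by $nN^2$, and
drop the contribution of the remaining groups, which does not depend on $r$.
Under $\E_q$, the result differs from $A(q,r)$ by at most
\[
 Z=C\Bigl\{\frac1N\sum_{j=1}^N\|\hat Y_j-Y_q\|_1+N^{-1/2}\Bigr\},
\]
uniformly in $r$. Here we used the boundedness of $T_r$, and of $Y_q$ in $L^2$.
By \eqref{emp1}, $\E_qZ\le CN^{-1/2}$. Hence \eqref{KL} and \eqref{cont} give
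\[
 t\,\E_q{\rm KL}(\nu_q\|\nu_{\hat r})\le2\E_qZ+C/N\le CN^{-1/2}.
\]

The map $q\mapsto\nu_q$ is a continuous injection on a compact set, so its
inverse is uniformly continuous. Pinsker's inequality now yields
$\sup_q\E_q\|\hat r-q\|_1\to0$. We have
$\|\hat\xi^\uparrow-\hat r\|_1\le C/N$, and
$\E_q\|\xi^\uparrow-q\|_1\le Cd^{-1/2}$ as in \eqref{emp1}. This proves the
first assertion.

If $\Q$ is regular, the monotonicity of $\hat\xi^\uparrow$ and the Lipschitz
bound on $q$ in $U$ give
$\sup_I|\hat\xi^\uparrow-q|\le C\|\hat\xi^\uparrow-q\|_1^{1/2}$. Together with
\eqref{emp2}, this proves $\mathsf R\to0$. For large $n$, the curve $\Q_0$
satisfies the assumptions by Corollary~\ref{c:loop}.
\qed

\begin{thebibliography}{99}
\small

\bibitem{Cel}
Celentano, M. (2019). Approximate separability of symmetrically penalized
least squares in high dimensions: characterization and consequences.
arXiv:1906.10319.

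\bibitem{Fir93}
Firth, D. (1993). Bias reduction of maximum likelihood estimates.
{\it Biometrika} {\bf 80}, 27--38.

\bibitem{Gri11}
Gribonval, R. (2011). Should penalized least squares regression be interpreted
as maximum a posteriori estimation? {\it IEEE Trans. Signal Process.}
{\bf 59}, 2405--2410.

\bibitem{HH}
Halmos, P. and Hanin, B. (2025). Implicit bias of the JKO scheme.
arXiv:2511.14827.

\bibitem{HM}
Hirose, M. Y. and Mano, S. (2020). Asymptotic bias reduction of maximum
likelihood estimates via penalized likelihoods with differential geometry.
arXiv:2011.14747.

\bibitem{JW}
Jochmans, K. and Weidner, M. (2018). Inference on a distribution from noisy
draws. arXiv:1803.04991.

\bibitem{JKO98}
Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation
of the Fokker--Planck equation. {\it SIAM J. Math. Anal.} {\bf 29}, 1--17.

\bibitem{KW56}
Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood
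estimator in the presence of infinitely many incidental parameters.
{\it Ann. Math. Statist.} {\bf 27}, 887--906.

\bibitem{KF09}
Kosmidis, I. and Firth, D. (2009). Bias reduction in exponential family
nonlinear models. {\it Biometrika} {\bf 96}, 793--804.

\bibitem{KL24}
Kosmidis, I. and Lunardon, N. (2024). Empirical bias-reducing adjustments to
estimating functions. {\it J. R. Stat. Soc. B} {\bf 86}, 62--89.

\bibitem{LS22}
Lavenant, H. and Santambrogio, F. (2022). The flow map of the Fokker--Planck
equation does not provide optimal transport. {\it Appl. Math. Lett.}
{\bf 133}, 108225.

\bibitem{Lia}
Liang, T. (2025). Distributional shrinkage II: higher-order scores encode
Brenier map. arXiv:2512.09295.

\bibitem{Lou84}
Louis, T. A. (1984). Estimating a population of parameter values using Bayes
and empirical Bayes methods. {\it J. Amer. Statist. Assoc.} {\bf 79},
393--398.

\bibitem{NS48}
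Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially
consistent observations. {\it Econometrica} {\bf 16}, 1--32.

\bibitem{Roc66}
Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex
functions. {\it Pacific J. Math.} {\bf 17}, 497--510.

\bibitem{SMK}
Sakai, M., Matsuda, T. and Kubokawa, T. (2024). Priors for second-order
unbiased Bayes estimators. arXiv:2412.19187.

\end{thebibliography}

\end{document}
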